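# The privacy cost of colluding teachers in a distributed noisy argmax

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SPEED protocol of Grivet Sébert, Pinot, Zuber, Gouy-Pailler and Sirdey, the data holders jointly generate the Laplace noise, of scale $1/\gamma$, that protects the argmax of their votes. A query costs $2\gamma$ in differential privacy when all the noise is secret. When a fraction $\rho$ of the noise shares is revealed, the known guarantee deteriorates at least linearly in $\rho$. We show that the true deterioration is exponentially small in $1/\rho$. For $\rho\le1/5$ and any number $K$ of classes, the unmodified mechanism costs at most $2\gamma+22\gamma\rho\,2^{-1/\rho}$. For fixed $K\ge3$, we determine the exact asymptotics of the excess as $\rho\to0$, including the leading constant. With two classes, the excess is zero exactly when $\rho\le 1/2$. We also determine the order of the cost as $\gamma\to0$ for every $\rho$. It is linear in $\gamma$ exactly when $\rho<3/4$, whereas the known guarantee is linear only when $\rho<1/2$.

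## 1 Introduction

**Application scenario.** Suppose that $n$ institutions, the *teachers*, each own a classifier trained on confidential records. They wish to label public examples on which a *student* will be trained. In PATE [2], a trusted server counts their votes, perturbs the counts and announces the winning class. SPEED [1] dispenses with this trust. Every teacher adds a share of the noise to its vote and encrypts the result, and the server evaluates the argmax homomorphically.

**Threat model.** Teachers who pool their noise shares are only confronted with the noise of the others. We write $\tau$ for the fraction of shares that stay secret, and $\rho=1-\tau$. The main theorem of [1] bounds the privacy cost of a query in terms of $\tau$. We keep its mechanism, its adjacency relation and its assumption that the cryptographic layer reveals the exact noisy argmax and nothing else.

**Our contribution.** The proof in [1] uses only the noise of the winning class. We use the noise of its competitors too, and obtain matching upper and lower bounds.

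- The excess of the cost over $2\gamma$ is at most $22\gamma\rho\,2^{-1/\rho}$ for $\rho\le1/5$. For fixed $K\geq3$, it is asymptotic to $\frac{2(K-2)}{e}\gamma\rho\,2^{-1/\rho}/\log(1/\rho)$. The excess in the bound of [1] is at least $\rho\log(1+4\gamma/3)$.
- If at least half of the shares are secret, the cost is at most $3.9\gamma$. It is exactly $2\gamma$ for binary labels.
- The threshold for a cost linear in $\gamma$ is $\tau=1/4$. Below it, the cost has order $\gamma^{4\tau}$, against $\gamma^{2\tau}$ in [1].

**Outline of the paper.** Section 2 reviews earlier work. Sections 3 and 4 define the noise, the mechanism and its exact cost. Section 5 states the theorems and sketches their proofs, Section 6 evaluates the bounds, and Section 7 lists open questions. Complete proofs are in Appendix A.

## 2 Related work

**Noisy argmax under collusion.** The closest result is Theorem 2 of [1], recalled in Section 4. It adapts the classical analysis of report noisy max [3, Claim 3.9], and we know of no later improvement. Damgård et al. [4] also distribute the noise of a noisy argmax. They enlarge the shares so that the honest parties alone generate the full noise, which costs accuracy. Our results show that, in SPEED, a small coalition can be tolerated with almost no enlargement.

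**Infinitely divisible noise.** The decomposition of the Laplace law into gamma differences is classical [5]. Pagh and Stausholm [6] and Harrison and Manurangsi [7] design infinitely divisible noises for private summation. In [7], log-convexity yields the exact cost of generalised discrete Laplace noise, and hence the cost of dropouts when the noisy sum itself is released. Our improvement relies on releasing only the argmax.

**Exact analyses of report noisy max.** Lebensold, Precup and Balle [8] work, as we do, with the exact integral for the winning probability. They treat Gaussian noise and bounded scores. Here the scores are unbounded and the noise is not log-concave. The elementary properties of decreasing hazard rates that we use are standard in reliability theory [9].

## 3 Preliminaries

### 3.1 Differential privacy

As in [1], two databases are *adjacent* if they differ by one teacher.

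**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,0)$-differentially private if $\mathbb P[\mathcal A(d)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(d')\in O]$ for all adjacent $d,d'$ and all measurable sets $O$.

### 3.2 The generalised Laplace distribution

Throughout, $\tau\in(0,1)$ and $\rho=1-\tau$. We write $G_\alpha,G'_\alpha$ for gamma variables of shape $\alpha$ and scale $1$. Gamma variables in the same expression are independent.

Let $Y=G_\tau-G'_\tau$, whose characteristic function is $(1+\xi^2)^{-\tau}$. Let $f$ be its density, $F$ its distribution function, $S=1-F$ its tail and $\lambda=f/S$ its hazard rate. The variables $Y_1,Y_2,\dots$ are independent copies of $Y$. The difference $Y_1-Y_2$ has the law of $G_{2\tau}-G'_{2\tau}$, and we denote its density and tail by $\tilde f$ and $\tilde S$.

## 4 The aggregation mechanism

Each teacher adds to each coordinate of its one-hot vote an independent copy of $(G_{1/n}-G'_{1/n})/\gamma$. The mechanism returns the class with the largest total.

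Consider an entity that knows the shares of $\rho n$ teachers. After multiplication by $\gamma$, the total of class $k$ is $x_k+Y_k$, where $x_k/\gamma$ is the number of votes plus the known noise. Let $p_k(x)$ be the probability that class $k$ wins, and let $(\mathbf e_i)$ be the standard basis of $\mathbb R^K$.

**Definition 2.** The *exact cost* of a query is
$$\epsilon_K(\gamma,\tau)=\sup_{x\in\mathbb R^K}\ \max_{i\ne j,\ k}\ \log\frac{p_k(x+\gamma\mathbf e_i-\gamma\mathbf e_j)}{p_k(x)}.$$

The mechanism is $(\epsilon_K,0)$-differentially private for every value of the known shares, including the value zero that models dropouts. Conversely, the known noise has full support, and the $p_k$ are positive and continuous. So no smaller parameter is valid for the entity's view, which consists of the known shares and the output.

In this notation, the earlier guarantee reads as follows.

**Theorem 1 ([1, Theorem 2]).** *Let $g(t)=S(\gamma t)/S(\gamma(t+2))$. The mechanism is $(\epsilon,0)$-differentially private for*
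$$\epsilon=\log\Big(1+\frac{\mathbb P[|Y|\le\gamma]}{S(2\gamma)}\Big),$$
*and, if $\tau>1/2$, also for $\epsilon=\log(g(0)-g'(0))$.*

Both values are at least $\log g(0)$. By Lemma 1 in the appendix,
$$\log g(0)=\int_0^{2\gamma}\lambda(y)\,dy\ \ge\ 2\gamma+\rho\log(1+4\gamma/3).\tag{1}$$

## 5 Differential privacy analysis

**Robustness against small coalitions.** Our main result replaces the excess in (1) by an exponentially small one.

**Theorem 2.** *Let $\gamma>0$, $\tau\in(0,1)$ and $K\ge2$.*

1. *We have $\epsilon_K(\gamma,\tau)\ge2\gamma$, with equality if and only if $K=2$ and $\tau\ge1/2$.*
2. *If $\rho\le1/5$, then*
$$\epsilon_K(\gamma,\tau)\le2\gamma+22\,\gamma\,\rho\,2^{-1/\rho}.$$
3. *For fixed $K\ge3$, as $\rho\to0$, uniformly for $\gamma$ in a bounded set,*
$$\epsilon_K(\gamma,\tau)=2\gamma+\Big(\frac{2(K-2)}{e}+o(1)\Big)\frac{\gamma\,\rho\,2^{-1/\rho}}{\log(1/\rho)}.$$

*Sketch of proof.* Move a vote continuously from class 2 to class 1. Let $h_k$ be the rate at which $\log p_1$ grows when $x_k$ decreases. The privacy loss accumulates at rate $2h_2+\sum_{k\ge3}h_k$.

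If $\tau\ge1/2$, then $Y_1-Y_2$ contains a full exponential summand, and a sign-change argument gives $h_2\le1$. The slack $1-h_2$ compensates for the other classes. When class 2 leads by a large amount $t$, the slack is about $1/t$, while $\sum_{k\ge3}h_k$ is about $t^{\rho-1}$ in the worst case. The excess rate is thus roughly $(t^\rho-2)/t$, which becomes positive only when $t$ has order $2^{1/\rho}$. The full proof is in Sections A.2 to A.4.

**Robustness against large coalitions.** Define $c$, $\ell>0$ and $L(\tau)$ by
$$c=1-\frac{\Gamma(\tau+\frac12)}{\sqrt\pi\,\Gamma(\tau+1)},\qquad S(\ell)=\tfrac12e^{-c/2},\qquad L(\tau)=\frac{8e^{c/2}}{c}\int_0^\ell f(y)^2dy.$$

**Theorem 3.** *Let $K\ge2$.*

1. *If $\tau>1/4$, then $L(\tau)$ is finite and $\epsilon_K\le2L(\tau)\gamma$ for all $\gamma>0$. If $\tau\ge1/2$, then also $\epsilon_K\le\min\{1+L(\tau),\,3.9\}\,\gamma$.*
2. *For every $\tau\in(0,1)$, there is a constant $C_\tau$, independent of $K$, such that for all $\gamma\le1$,*
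$$2\,\mathbb P[|Y_1-Y_2|\le\gamma]\ \le\ \epsilon_K(\gamma,\tau)\ \le\ C_\tau\,\mathbb P[|Y_1-Y_2|\le\gamma].$$

*Sketch of proof.* The sum $\sum_{k\ge2}h_k$ is the mean of $\lambda$ at the runner-up's score, measured from $x_1$, given that class 1 wins. This score cannot concentrate on the peak of $\lambda$. Its law is a mixture of densities, each bounded by a constant times a translate of $\lambda(|\cdot|)$. A rearrangement inequality then bounds the mean. The lower bound comes from two nearly tied classes. The full proof is in Section A.5.

For fixed $\tau$ and $\gamma\to0$, Theorem 3 gives the following orders.

| Secret fraction | Bound of Theorem 1 | Exact cost |
|---|---|---|
| $\tau>1/2$ | $\gamma$ | $\gamma$ |
| $\tau=1/2$ | $\gamma\log(1/\gamma)$ | $\gamma$ |
| $1/4<\tau<1/2$ | $\gamma^{2\tau}$ | $\gamma$ |
| $\tau=1/4$ | $\gamma^{1/2}$ | $\gamma\log(1/\gamma)$ |
| $\tau<1/4$ | $\gamma^{2\tau}$ | $\gamma^{4\tau}$ |

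## 6 Numerical results

The next table gives rounded values of the bounds per query at $\gamma=0.1$, the value used in the experiments of [1]. No valid bound can be below $0.2$.

| $\tau$ | Theorem 1 | Theorems 2 and 3 |
|---|---|---|
| 0.9 | 0.231 | 0.2003 |
| 0.8 | 0.277 | 0.214 |
| 0.7 | 0.330 | 0.26 |
| 0.5 | 0.512 | 0.39 |

An honest teacher among $n=250$ knows its own share, so that $\rho=1/250$. From its point of view, the excess is at least $5\cdot10^{-4}$ in Theorem 1, and below $10^{-77}$ in Theorem 2.

Our bounds can replace Theorem 1 as the cost per query in the moments accountant computation of [1]. We have not rerun those experiments. For large $\gamma$, Theorem 1 can give the smaller value, and one should then take the minimum.

## 7 Conclusion and open questions for further works

Small coalitions have an exponentially small effect on the privacy of the distributed noisy argmax, and the cost stays linear in $\gamma$ until three quarters of the shares are revealed. The constants $22$, $3.9$ and $L(\tau)$ are not optimal, and the exact cost for $K\ge3$ at intermediate values of $\tau$ remains to be found. It would also be useful to extend the analysis to the discrete noises of [4, 7] and to an approximate homomorphic argmax.

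## Appendix A. DP guarantee per query

### A.1 Preliminaries on the noise

Let $\alpha,\beta,y>0$. Conditioning on $G'_\beta$ and rescaling shows that the density and the tail of $G_\alpha-G'_\beta$ at $y$ are, respectively,
$$\frac{2^{-\beta}e^{-y}}{\Gamma(\alpha)}\,\mathbb E(y+G_\beta/2)^{\alpha-1}\qquad\text{and}\qquad\frac{2^{-\beta}e^{-y}}{\Gamma(\alpha)}\,\mathbb E(y+G'_1+G_\beta/2)^{\alpha-1}.\tag{2}$$
Here and below, $\mathbb E(\cdot)^a$ means the expectation of the power.

As $y\to0$, it follows that $f(y)$ has order $1$, $\log(1/|y|)$ or $|y|^{2\tau-1}$, according as $\tau$ is greater than, equal to or less than $1/2$. Thus $f\in L^2$ exactly when $\tau>1/4$. The same estimates hold for $\tilde f$, with $2\tau$ in place of $\tau$. Integrating them gives the orders tabulated in Section 5.

Put $b=2^{-\tau}/\Gamma(\tau)$ and $U=G'_1+G_\tau/2$, and define $\varphi$ by $f(y)=be^{-y}\varphi(y)$. For $y>0$,
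$$\varphi(y)=\mathbb E(y+G_\tau/2)^{-\rho},\qquad\varphi(-y)=e^{-2y}\varphi(y),\qquad S(y)=be^{-y}\,\mathbb E(y+U)^{-\rho}.\tag{3}$$

The log-convexity of $f$ in the next lemma is also established in the appendix of [1].

**Lemma 1.** *On $(0,\infty)$, the functions $f$ and $S$ are decreasing and log-convex, and*
$$(y+1)^{-\rho}\le\varphi(y)\le y^{-\rho},\qquad (y+2)^{-\rho}\le e^yS(y)/b\le y^{-\rho},$$
$$1\le-\frac{f'(y)}{f(y)}\le1+\frac\rho y,\qquad 1+\frac{\rho}{y+3/2}\le\lambda(y)\le1+\frac\rho y.$$
*The function $\lambda$ increases on $(-\infty,0)$ and decreases on $(0,\infty)$. For $y\in\mathbb R$ and $a,s\ge0$,*
$$S(y+s)\ge\frac{S(y)S(s)}{\max\{S(y),1/2\}},\qquad S(a+s)\le e^{-s}S(a),\tag{4}$$
$$\frac c2\,S(a)\le\int_0^\infty S(s)f(a+s)\,ds\le\frac14S(a).\tag{5}$$

*Proof.* Mixtures of log-convex functions are log-convex, so (3) gives the first assertion. The bounds on $\varphi$ and $S$ follow from monotonicity and Jensen's inequality. Differentiating (3) gives the bounds on $-f'/f$, and also
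$$\lambda(y)-1=\rho\,\frac{\mathbb E(y+U)^{-\rho-1}}{\mathbb E(y+U)^{-\rho}}.$$
This is at most $\rho/y$. By Chebyshev's association inequality and Jensen's inequality, it is at least $\rho\,\mathbb E(y+U)^{-1}\ge\rho/(y+3/2)$.

On the positive half-line, $\lambda$ decreases because $S$ is log-convex. On the negative half-line, it increases because $f$ increases and $S$ decreases.

For $y\ge0$, the first inequality in (4) follows from log-convexity and $S(0)=1/2$. For $y<0$, it reads $S(y+s)\ge S(s)$. The second inequality follows from $\lambda\ge1$ on $(0,\infty)$.

For the upper bound in (5), insert $S(s)\le S(a+s)/(2S(a))$ and integrate. For the lower bound, Fubini's theorem rewrites the integral as
$$\int_0^\infty f(s)\big(S(a)-S(a+s)\big)ds\ \ge\ \tfrac12S(a)\big(1-\mathbb Ee^{-|Y|}\big).$$
Since $e^{-|y|}$ is the Cauchy characteristic function, $\mathbb Ee^{-|Y|}=\frac1\pi\int(1+\xi^2)^{-\tau-1}d\xi=1-c$. ∎

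### A.2 The rate of the privacy loss

The probability $p_k$ increases with $x_k$ and decreases with the other coordinates. In Definition 2, the choice $k=j$ therefore gives a ratio at most $1$. If $k\ne j$, replacing $i$ by $k$ can only increase the ratio. By symmetry, we may take $i=k=1$ and $j=2$. Put $t_k=x_k-x_1$ and
$$p(t_2,\dots,t_K)=\int f(y)\prod_{k\ge2}F(y-t_k)\,dy.$$
Then
$$\epsilon_K=\sup_{t_2,\dots,t_K}\log\frac{p(t_2-2\gamma,t_3-\gamma,\dots,t_K-\gamma)}{p(t_2,t_3,\dots,t_K)}.\tag{6}$$

We record three consequences.

- The cost is nondecreasing in $K$, as one sees by letting $t_K\to-\infty$.
- The cost is nonincreasing in $\tau$, because additional secret noise is an independent random translation of $x$.
- We have $\epsilon_2=\sup_t\log(\tilde S(t-2\gamma)/\tilde S(t))$. By (2), $\tilde S(t)$ is asymptotic to a multiple of $t^{2\tau-1}e^{-t}$, so $\epsilon_K\ge\epsilon_2\ge2\gamma$.

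For $\tau>1/4$, continuity of translations in $L^2$ shows that $p$ is continuously differentiable, with
$$h_k:=-\frac{\partial\log p}{\partial t_k}=\frac1p\int f(y)f(y-t_k)\prod_{j\ge2,\,j\ne k}F(y-t_j)\,dy.$$
Define the *excess rate* $X=2h_2+\sum_{k\ge3}h_k-2$. The logarithm in (6) equals
$$2\gamma+\int_0^\gamma X(t_2-2s,t_3-s,\dots,t_K-s)\,ds.\tag{7}$$

From now on, write $t=t_2$. Let $M=\max_{k\ge3}(t_k+Y_k)$, with distribution function $H$. If $K=2$, take $M=-\infty$. Define
$$W(t,u)=\int_u^\infty f(y)S(t-y)\,dy,\qquad Q(t,u)=\int_u^\infty f(y)(S-f)(t-y)\,dy,$$
$$\Phi(t,u)=f(u)S(t-u)-2Q(t,u).$$
Conditioning on $M$ gives
$$p=\mathbb EW(t,M),\qquad(1-h_2)p=\mathbb EQ(t,M),\qquad p\sum_{k\ge3}h_k=\mathbb E[f(M)S(t-M)].$$
Hence
$$X=\frac{\mathbb E\,\Phi(t,M)}{\mathbb E\,W(t,M)}.\tag{8}$$

**Lemma 2.** *Let $\tau\ge1/2$ and $D(t)=\mathbb P[G_{2\tau-1}-G'_{2\tau}>t]$, where $G_0=0$. Then $Q(t,-\infty)=\tilde S(t)-\tilde f(t)=D(t)$. Moreover, $Q(t,u)\ge0$ for all $u$, and $Q(t,u)\ge D(t)$ for $u\le t$. In particular, $h_2\le1$.*

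*Proof.* The variable $Y_1-Y_2$ has the law of $V+G_1$, where $V=G_{2\tau-1}-G'_{2\tau}$. Conditioning on $V$ gives $\tilde f(t)=\mathbb E[e^{V-t};V\le t]$ and $\tilde S(t)=\mathbb P[V>t]+\tilde f(t)$. This proves the identity.

By Lemma 1, there is $z_*\le0$ such that $S-f$ is nonnegative to the left of $z_*$ and nonpositive to its right. So $u\mapsto Q(t,u)$ first increases from $D(t)$, up to the point $t-z_*\ge t$, and then decreases to $0$. ∎

### A.3 An explicit bound for small coalitions

In this section, $\rho\le1/5$. Put
$$T=2^{1/\rho},\qquad B=\frac{\Gamma(1-\rho)^2}{\Gamma(1-2\rho)},\qquad\psi(t)=\max\Big\{0,\frac{\Phi(t,0)}{W(t,0)}\Big\}.$$
Log-convexity of $\Gamma$ gives $B\le1$. By (2) and Jensen's inequality, for $t>0$,
$$Bb^2e^{-t}(t+2)^{-2\rho}\le D(t)\le Bb^2e^{-t}t^{-2\rho}.\tag{9}$$

The density $f$ is now continuous, and $\varphi(0)=2^\rho\Gamma(1-2\rho)/\Gamma(1-\rho)$. The value $f(0)=\frac1{2\pi}\int(1+\xi^2)^{-\tau}d\xi$ decreases with $\tau$ and equals $0.724\ldots$ at $\tau=4/5$. Thus $f(0)<3/4$, and $\lambda\le2f(0)<3/2$ everywhere.

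We first reduce the problem to the case $u=0$.

**Lemma 3.** *For all real $t,u$, we have $\Phi(t,u)\le\psi(t-u_+)W(t,u)$, where $u_+=\max\{u,0\}$.*

*Proof.* For $u<0$, we have $f'(u)\ge f(u)$. Therefore
$$\partial_u\Phi(t,u)=(f'+2f)(u)S(t-u)-f(u)f(t-u)\ge f(u)\,(3S-f)(t-u)\ge0.$$
It follows that $\Phi(t,u)\le\Phi(t,0)\le\psi(t)W(t,0)\le\psi(t)W(t,u)$.

For $u>0$, put $t'=t-u$, $A=f(0)/f(u)$ and $\eta(s)=Af(u+s)/f(s)$. Then $\eta(0)=1$, and $\eta$ is bounded and nondecreasing on $[0,\infty)$ by Lemma 1. Consequently,
$$AW(t,u)=\int_0^\infty\eta(s)f(s)S(t'-s)\,ds\ge W(t',0).$$
By Fubini's theorem and Lemma 2,
$$AQ(t,u)=Q(t',0)+\int_0^\infty\eta'(s)Q(t',s)\,ds\ge Q(t',0).$$
Hence $A\Phi(t,u)\le\Phi(t',0)\le\psi(t')W(t',0)\le\psi(t')AW(t,u)$. ∎

**Lemma 4.** *We have $\psi(t)=0$ for $t\le0$. There is $r_0\ge T/11$ such that, for $t>0$ and $r=t+4.3$,*
$$\psi(t)\le\frac{2\,\big((r/r_0)^\rho-1\big)_+}{r-2.8}\le\frac{22\rho}{T}.\tag{10}$$

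*Proof.* **First case: $t=-a\le0$.** By symmetry of the noise,
$$\Phi(-a,0)=f(0)(1-S(a))-1+2\int_0^\infty f(y)S(y+a)\,dy+2\int_0^\infty f(y)f(y+a)\,dy.$$
The third term is at most $2\int_0^\infty fS=1/4$. The fourth is at most $f(0)S(a)$, by $f(y)\le2f(0)S(y)$ and (5). So $\Phi(-a,0)\le f(0)-3/4<0$.

**Second case: $t>0$.** We start with two numerical estimates. The Taylor series of $\log\Gamma(1-x)$ has no constant term and has positive coefficients. So the left sides below increase with $\rho$, and
$$\Gamma(1-\rho)^{1/\rho}\le\Gamma(\tfrac45)^5<2.15,\qquad\Big(\frac{\Gamma(1-2\rho)^2}{\Gamma(1-\rho)^3}\Big)^{1/\rho}\le\frac{\Gamma(\frac35)^{10}}{\Gamma(\frac45)^{15}}<5.5.\tag{11}$$
Here $\Gamma(\frac45)=1.16422\ldots$ and $\Gamma(\frac35)=1.48919\ldots$

Let $a_0=(\mathbb EU^{-\rho})^{-1/\rho}$. Since $S(0)=1/2$, formula (3) gives $a_0=2\Gamma(1-\rho)^{-1/\rho}$, so $4/a_0<4.3$. The reverse Minkowski inequality with exponent $-\rho$ yields $S(t)\le be^{-t}(t+a_0)^{-\rho}$. Moreover,
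$$(t+2)^2\le(t+a_0)(t+4/a_0)\le(t+a_0)r.$$
Together with (9), these bounds give $D(t)\ge Bb\,r^{-\rho}S(t)$.

Define
$$r_0=\Big(\frac{2B}{\varphi(0)}\Big)^{1/\rho}=\frac T2\Big(\frac{\Gamma(1-\rho)^3}{\Gamma(1-2\rho)^2}\Big)^{1/\rho}.$$
By (11), $r_0\ge T/11\geq 32/11>2.8$. By Lemma 2,
$$\Phi(t,0)\le f(0)S(t)-2D(t)\le2Bb\,r^{-\rho}S(t)\big((r/r_0)^\rho-1\big).$$

To bound $W(t,0)$ from below, split its integral at $y=t$. For $0\le y\le t$, we have $S(t-y)\ge e^yS(t)$ and $\varphi(y)\ge r^{-\rho}$. The remaining part is $\int_0^\infty f(t+s)(1-S(s))\,ds$, which is at least $\frac34S(t)$ by (5). Since $br^{-\rho}\le2^{-\tau}2^{-\rho}=1/2$, we obtain
$$W(t,0)\ge S(t)\big(bt\,r^{-\rho}+\tfrac34\big)\ge b\,r^{-\rho}S(t)\,(t+\tfrac32).$$
As $t+\frac32=r-2.8$ and $B\le1$, the first inequality in (10) follows. The second follows from
$$(r/r_0)^\rho-1\le\rho(r-r_0)/r_0\le\rho(r-2.8)/r_0.\qquad∎$$

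**Proof of Theorem 2, part 2.** For $K\ge3$, Lemmas 3 and 4 and formula (8) give $X\le22\rho/T$ everywhere. For $K=2$, Lemma 2 gives $X\le0$. Insert these bounds into (7). ∎

### A.4 Exact asymptotics for small coalitions

Fix $m=K-2\ge1$ and $\theta\in(0,1)$, and let $\rho\to0$. Implicit constants may depend on $m$, on $\theta$ and on an upper bound for $\gamma$. They do not depend on the $t_k$.

We have $B=1+O(\rho^2)$, $\varphi(0)=1+O(\rho)$ and $b\to1/2$. Call $t$ *critical* if $t=Tz$ with $1/12\le z\le\rho^{-3}$. For such $t$, put $N=b^2e^{-t}t^{-\rho}$. By (9),
$$2t^{-\rho}=z^{-\rho}=1+o(1),\qquad2D(t)=N\big(z^{-\rho}+O(\rho^2)\big).\tag{12}$$

**Proposition 1.** *Let $v=(1-\theta)\log(1/\rho)/m$. Uniformly in $t_2,\dots,t_K$,*
$$X\le(2+o(1))\frac{\rho}{eTv}.$$

*Proof.* **First case: $t<T/12$.** For small $\rho$, Lemma 4 shows that $\psi$ vanishes on $(-\infty,T/12]$. Lemma 3 then gives $X\le0$.

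**Second case: $t>T\rho^{-3}$.** If $u\le T/\rho$, then $t-u_+\ge T\rho^{-3}/2$. By (10),
$$\psi(t-u_+)=O\big((t-u_+)^{\rho-1}\big)=O(\rho^3/T).$$
If $u>T/\rho$, integration by parts and Lemma 1 give
$$\Phi(t,u)=2\int_u^\infty(-f'-f)(y)S(t-y)\,dy-f(u)S(t-u)\le\frac{2\rho}uW(t,u).$$
By Lemma 3 and (8), $X\le O(\rho^2/T)$, which is smaller than required.

**Third case: $t$ is critical.** Put $R=\rho^{-5}$. For $u<t$, Lemmas 1 and 2 and (12) give
$$\Phi(t,u)\le N\big[\varphi(u)(1-u/t)^{-\rho}-z^{-\rho}+O(\rho^2)\big].\tag{13}$$

We claim that $\Phi(t,u)\le0$ for all $u\ge R$. If $R\le u\le t-R$, the first term in the bracket is at most $(u(t-u)/t)^{-\rho}\le(R/2)^{-\rho}$, while $z^{-\rho}\ge\rho^{3\rho}$. The bracket is then at most $-(2+o(1))\rho\log(1/\rho)$. If $u>t-R$, then $\psi(t-u)=0$ and Lemma 3 applies. This proves the claim.

For $u\le R$, we have $(1-u/t)^{-\rho}\le1+O(\rho^2)$ and $\varphi(u)\le\varphi(0)$. Integrating over $[R,t]$ only, we also have
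$$W(t,u)\ge b^2e^{-t}(t-R)(t+2)^{-2\rho}=(1-o(1))Nt/2.$$
Formulas (8) and (13) now yield
$$X\le\frac{2+o(1)}{Tz}\Big(\mathbb E[\varphi(M)\mid M\le R]-z^{-\rho}+O(\rho^2)\Big)_+.\tag{14}$$

It remains to bound the conditional expectation. By (4) and symmetry, $F(y-s)\ge F(y)S(s)$ for $s\ge0$. For small $\rho$, Lemma 1 gives $S(v+1)\ge e^{-v}/6$. Hence
$$H(-1)\ge H(v)S(v+1)^m\ge6^{-m}\rho^{1-\theta}H(v).$$
We have $\varphi\le e^{-2}\varphi(0)$ on $(-\infty,-1]$, $\varphi\le\varphi(0)$ on $[-1,v]$, and $\varphi\le v^{-\rho}$ on $[v,\infty)$. Therefore
$$\mathbb E[\varphi(M)-v^{-\rho};\,M\le R]\le H(v)\Big[\varphi(0)-v^{-\rho}-(1-e^{-2})\varphi(0)6^{-m}\rho^{1-\theta}\Big].$$
The right side is negative for small $\rho$, because $\varphi(0)-v^{-\rho}=O(\rho\log v)=o(\rho^{1-\theta})$. So the conditional expectation in (14) is at most $v^{-\rho}$. Finally,
$$v^{-\rho}-z^{-\rho}\le\rho\,(\log(z/v))_+\le\frac{\rho z}{ev}.$$
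The error term in (14) contributes only $O(\rho^2/T)$, and the result follows. ∎

**Proposition 2.** *Let $v=(1+\theta)\log(1/\rho)/m$. For $s\in[0,\gamma]$, take $t=eTv-2s$ and $t_3=\dots=t_K=v+\gamma-s$. Uniformly in $s$,*
$$X\ge(2-o(1))\frac{\rho}{eTv}.$$

*Proof.* The value $t$ is critical, and $z^{-\rho}=1-\rho\log v-\rho+o(\rho)$. By (2) and Jensen's inequality,
$$p\le\tilde S(t)\le\frac{B}{1-2\rho}\,b^2e^{-t}(t+2)^{1-2\rho}=(1+o(1))Nt/2.\tag{15}$$
Since $S(y)\le e^{-y}/2$ for $y\ge0$, we have
$$H(0)\le e^{-mv}=\rho^{1+\theta},\qquad\mathbb EM_+\le v+\gamma+m,\qquad1-H(t/2)\le me^{v+\gamma-t/2}.$$
Lemma 1 and Jensen's inequality then give
$$\begin{aligned}\mathbb E[f(M)S(t-M)]&\ge b^2e^{-t}(t+2)^{-\rho}\,\mathbb E[(M+1)^{-\rho};\,0<M<t]\\&\ge N(1+2/t)^{-\rho}\big[(\mathbb EM_++1)^{-\rho}-H(0)-(1-H(t))\big]\\&\ge N\big(1-\rho\log v-o(\rho)\big).\end{aligned}$$

On the other hand, Lemma 2 gives
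$$\mathbb EQ(t,M)=D(t)+\int f(y)\,(f-S)(t-y)\,(1-H(y))\,dy.$$
For $y\le t/2$, Lemma 1 yields $(f-S)(t-y)\le\rho be^{y-t}(t/2)^{-1-\rho}$. This part of the integral is at most
$$\frac Nt\int\varphi(y)(1-H(y))\,dy\le\frac Nt\,\varphi(0)\big(\tfrac12+\mathbb EM_+\big)=o(\rho N).$$
The part $y>t/2$ is at most $(1-H(t/2))\tilde f(t)$. This is also $o(\rho N)$, by $\tilde f\le\tilde S$ and (15).

With (12), we conclude that
$$2\,\mathbb EQ(t,M)\le N\big(1-\rho\log v-\rho+o(\rho)\big).$$
Thus $\mathbb E\Phi(t,M)\ge(1-o(1))\rho N$. Dividing by $p$ and using (15) gives the result. ∎

**Proof of Theorem 2, part 3.** Insert Propositions 1 and 2 into (7). Let $\rho\to0$ and then $\theta\to0$. ∎

**Proof of Theorem 2, part 1.** Section A.2 shows that $\epsilon_K\ge2\gamma$. If $K=2$ and $\tau\ge1/2$, then $X=2h_2-2\le0$ by Lemma 2, so equality holds.

If $K=2$ and $\tau<1/2$, apply Lemma 1 with $2\tau$ in place of $\tau$. It gives $\tilde f/\tilde S>1$ on $(0,\infty)$, so $\epsilon_2>2\gamma$.

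If $K\ge3$, part 3 provides $\tau'\in(\tau,1)$ with $\epsilon_K(\gamma,\tau')>2\gamma$. Monotonicity in $\tau$ completes the proof. ∎

### A.5 Coalitions of arbitrary size

Now $\tau\in(0,1)$ is arbitrary. Put $\mu(y)=\lambda(|y|)$ and $w(y)=2\max\{S(y),1/2\}$. The function $\mu$ is even and decreases with $|y|$. We have $1\le w\le2$ and $w\lambda\le\mu$. The last inequality is an equality for $y>0$, and for $y<0$ it reads $2f(y)\le f(y)/S(|y|)$.

For $k\ge2$, let $H_k(y)=\prod_{j\ge2,\,j\ne k}F(y-t_j)$. Define a weight $\pi_k>0$ and a probability density $q_k$ by
$$\pi_kq_k(y)=S(y)f(y-t_k)H_k(y).$$
The weight $\pi_k$ is the probability that class 1 wins and class $k$ comes second, so $\sum_k\pi_k=p$. Let $M^*=\max_{k\ge2}(t_k+Y_k)$. For every measurable $\chi\ge0$,
$$\frac{\mathbb E\chi(M^*)}{p}=\sum_{k\ge2}\frac{\pi_k}p\int q_k(y)\frac{\chi(y)}{S(y)}\,dy.\tag{16}$$

**Lemma 5.** *We have $q_k(y)\le w(y)\mu(y-t_k)/c$.*

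*Proof.* Put $a=|y-t_k|$. For $s\ge0$, monotonicity and (4) give
$$H_k(y+s)\ge H_k(y),\qquad f(y+s-t_k)\ge f(a+s),\qquad S(y+s)\ge\frac{2S(y)S(s)}{w(y)}.$$
Multiply these inequalities, integrate over $s\geq0$ and apply (5). This gives $\pi_k\ge cH_k(y)S(y)S(a)/w(y)$. Since $f(y-t_k)/S(a)=\mu(y-t_k)$, the result follows. ∎

**Proof of Theorem 3, part 1.** Let $\tau>1/4$. Then $f\in L^2$, so $L(\tau)$ is finite. Put $a=\lambda(\ell)$, and note that $2\int_0^\ell\lambda=c$.

We have $w(\lambda-a)_+\le(w\lambda-a)_+\le(\mu-a)_+$. Lemma 5 gives
$$\int q_k\lambda\le a+\frac1c\int\mu(y-t_k)(\mu(y)-a)_+\,dy.$$
Both $\mu$ and $(\mu-a)_+$ are even and nonincreasing in $|y|$. By the Hardy–Littlewood rearrangement inequality, the last integral is largest at $t_k=0$. Hence
$$\int q_k\lambda\le a+\frac2c\int_0^\ell\lambda(\lambda-a)=\frac2c\int_0^\ell\lambda^2.$$

On $(0,\ell)$, the function $f$ decreases and $S^{-2}$ increases. Chebyshev's association inequality for the measure $f(y)\,dy$ gives
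$$\int_0^\ell\lambda^2\le\frac{\int_0^\ell fS^{-2}}{\int_0^\ell f}\int_0^\ell f^2=\frac{2}{S(\ell)}\int_0^\ell f^2.$$
So $\int q_k\lambda\le L(\tau)$. Taking $\chi=f$ in (16), we get $\sum_{k\ge2}h_k\le L(\tau)$.

Formula (7) now gives $\epsilon_K\le2L(\tau)\gamma$. If $\tau\ge1/2$, then $h_2\le1$ by Lemma 2, and it gives $\epsilon_K\le(1+L(\tau))\gamma$.

By monotonicity in $\tau$, it remains to check that $L(1/2)<2.9$. At $\tau=1/2$, we have $c=1-2/\pi$ and $f(y)=\mathsf K_0(|y|)/\pi$, where $\mathsf K_0$ is the modified Bessel function. With $\gamma_E$ denoting Euler's constant,
$$\mathsf K_0(y)=\sum_{j\ge0}\frac{(y^2/4)^j}{j!^2}\Big(\log\frac{2e^{-\gamma_E}}y+\sum_{i=1}^j\frac1i\Big).$$
Here $2e^{-\gamma_E}=1.1229\ldots$ On $(0,0.07]$, the terms with $j\ge1$ are positive and sum to less than $0.005$. On this interval, therefore,
$$\log(1.12/y)\le\mathsf K_0(y)\le\log(1.13/y).$$
The lower bound gives $\int_0^{0.07}f>0.084>(1-e^{-c/2})/2$, so $\ell<0.07$. The upper bound gives $\int_0^{0.07}f^2<0.109$. Since $8e^{c/2}/c<26.5$, we obtain $L(1/2)<2.9$. ∎

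**Proof of Theorem 3, part 2.** Write $\omega(\gamma)=\mathbb P[|Y_1-Y_2|\le\gamma]$. For the lower bound,
$$\epsilon_K\ge\epsilon_2\ge\log\frac{\tilde S(-\gamma)}{\tilde S(\gamma)}=\log\frac{1+\omega(\gamma)}{1-\omega(\gamma)}\ge2\omega(\gamma).$$

For the upper bound, the numerator in (6) is at most $\mathbb ES(M^*-2\gamma)$. By (16), the ratio in (6) is thus at most
$$1+\max_k\int_0^{2\gamma}\!\!\int q_k(y)\frac{f(y-s)}{S(y)}\,dy\,ds.\tag{17}$$
For $0\le s\le2$, inequality (4) gives $S(y)\ge S(y-s)S(2)$. So $f(y-s)/S(y)\le\mu(y-s)/S(2)$.

We also have $\mu\le\lambda(1)+f/S(1)$. Using this bound twice, and Lemma 5 once,
$$\int q_k(y)\mu(y-s)\,dy\le\lambda(1)+\frac{2}{cS(1)}\Big(\lambda(1)+\frac{\tilde f(t_k-s)}{S(1)}\Big).$$

The density $\tilde f$ is even and nonincreasing on $(0,\infty)$, being the convolution of two such densities. Hence $\int_0^{2\gamma}\tilde f(t_k-s)\,ds\le\omega(\gamma)$. For the same reason $\omega$ is concave, so $\gamma\le\omega(\gamma)/\omega(1)$ for $\gamma\le1$.

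Thus (17) is at most $1+C_\tau\omega(\gamma)$, with $C_\tau$ depending only on $\tau$. Taking logarithms completes the proof. ∎
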